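# Sharp limits for lag-window estimation of the asymptotic covariances of volume fractions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Böhm, Heinrich, & Schmidt estimate the asymptotic covariance matrix of empirical volume fractions by integrating empirical covariances over a ball of radius $R$. They prove consistency under a fourth-order condition. We ask what remains true without it, for convex windows of inradius at least $R^2$. For every Boolean model with bounded grains of positive mean volume, we construct a mixing germ-grain model with the same three-point distributions and the same central limit theorem. For $d\ge2$ the estimator then grows like $R^{(d-1)/2}$, up to an arbitrarily slowly decreasing factor, and no larger order is possible with integrable covariances. More generally, every lag window with non-integrable Fourier transform fails for some such model. Conversely, for $d\ge5$, integrable covariances and asymptotic normality on convex polytopes make every other lag window consistent, without any mixing or fourth-order condition.

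Key words: Random closed set; covariance matrix; lag window; Boolean model; convex position; consistency

## 1 Preliminaries

Let $\Xi_1,\dots,\Xi_r$ be jointly stationary random closed sets in $\mathbb R^d$, with indicator fields $\xi_k$ and volume fractions $p_k$. Put
$$Cov_{kl}(h)=\mathrm{Cov}(\xi_k(o),\xi_l(h)),\qquad \hat p_{W,k}=\frac{|\Xi_k\cap W|}{|W|},\qquad Y(W)=|W|^{1/2}(\hat p_{W,k}-p_k)_{k=1}^r .$$
We use two conditions.

**(I)** All $Cov_{kl}$ are integrable. We then write $\Sigma=(\int Cov_{kl})_{k,l=1}^r$.

**(N)** For every convex polytope $K$ with interior points, $Y(tK)\to N(0,\Sigma)$ in distribution as $t\to\infty$.

A *lag window* is a bounded, even, measurable function $w$ with compact support that is continuous at $o$, with $w(o)=1$. A sequence $(W_n,R_n)$ is *admissible* if the $W_n$ are convex bodies, $R_n\to\infty$, and $R_n^2\le\rho(W_n)$, where $\rho$ is the inradius. Only admissible sequences are considered. Define
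$$Q_n(f,g)=\frac1{|W_n|}\int_{W_n}\int_{W_n}w\Big(\frac{x-y}{R_n}\Big)f(x)g(y)\,dx\,dy,\qquad Q_n(f)=Q_n(f,f),$$
$$\hat\Sigma_n=\big(Q_n(\xi_k,\xi_l)-\hat p_{W_n,k}\,\hat p_{W_n,l}\,Q_n(1)\big)_{k,l=1}^r .\tag{1.1}$$
The $(1,1)$ entry is denoted by $\hat\sigma_n^2$. We write $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$ and often omit the index $n$. The constant $C$ may change from line to line.

Comparison with homothetic copies of $W$ shows that, for $t\le\rho(W)$,
$$|\{x:\mathrm{dist}(x,\partial W)\le t\}|\le Ct|W|/\rho(W).\tag{1.2}$$

Assume (I) and fix $a\in\mathbb R^r$. Let $\zeta=\sum a_k(\xi_k-p_k)$, and let $c_*$ be the $L^1$-norm of its covariance function, so that $\mathbb E(\int f\zeta)^2\le c_*\|f\|_2^2$. Then
$$\mathbb E|a^\top\hat\Sigma_na-Q_n(\zeta)|\to0.\tag{1.3}$$
To see this, put $q(x)=\int_Ww((x-y)/R)dy$ and let bars denote averages over $W$. The difference in (1.3) equals
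$$2\Big(\sum a_kp_k\Big)\overline{\zeta(q-\bar q)}-\bar\zeta^{\,2}\bar q .$$
We have $|q|\le CR^d$, and by (1.2) $q$ is constant outside a fraction $CR/\rho(W)$ of $W$. So the first term has second moment at most $CR^{2d+1}/(\rho(W)|W|)\le C/R$. The second has $L^1$-norm at most $CR^d/|W|$.

Finally, the periodogram $P_n(\omega)=|W|^{-1}|\widehat{\zeta1_W}(\omega)|^2$ satisfies
$$Q_n(\zeta)=(2\pi)^{-d}\int\hat w(\omega)P_n(\omega/R)\,d\omega,\qquad \mathbb EP_n\le c_*,\qquad\int P_n\le C.\tag{1.4}$$

## 2 Motivation from the test for volume fractions

For $w=1_{b(o,1)}$, (1.1) is the estimator of Böhm, Heinrich, & Schmidt (2004), henceforth BHS. They prove mean-square consistency when $R_n^2=o(\rho(W_n))$, assuming (I) and an integral bound on four-point probabilities, their condition (3.4). Their test for volume fractions also requires a central limit theorem. This raises the question whether the four-point condition is needed once asymptotic normality on convex windows is known.

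The later consistency results known to us all keep some further dependence assumption. See Pantle, Schmidt, & Spodarev (2010) for cumulant conditions, and Prause & Steland (2018) and Baumhakel, Hörmann, & Neumann (2026) for mixing rates. For strongly mixing sequences, a central limit theorem with uniformly integrable squares suffices for subsampling; see Tewes, Politis, & Nordman (2019). Integrability of $\hat w$ is among the sufficient conditions of de Jong & Davidson (2000). On the negative side, Müller (2007) shows that consistent variance estimators can break down for triangular arrays obeying the invariance principle.

In Section 3 we show that integrability of $\hat w$ is necessary, already for single stationary random sets whose covariances are exactly those of a Boolean model. In Section 4 we show that for $d\ge5$ it is sufficient under (I) and (N). Condition (N) does not directly describe two distant windows, because their union is not convex. The missing information comes from the geometry of points in convex position.

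## 3 Divergence for models with Boolean covariances

Fix a Boolean model with intensity $\lambda$ and typical grain $M_0$, where $\mathbb E|M_0|>0$. We assume $M_0\subseteq b(o,1)$; any other deterministic bound only changes constants. For a germ-grain model, let $\Phi(x)$ count the grains covering $x$, and put $\Xi_k=\{\Phi\ge k\}$ as in BHS.

An *imitation* of the Boolean model is a stationary germ-grain model, with independent grains distributed as $M_0$, that has the following properties.

- (a) For all $x_1,x_2,x_3$, the vector $(\Phi(x_1),\Phi(x_2),\Phi(x_3))$ has the same law as in the Boolean model.
- (b) The model is mixing in the sense of ergodic theory.
- (c) For every $r$, $Y(A_n)\to N(0,\Sigma)$ in distribution whenever the bounded Borel sets $A_n$ satisfy $|A_n\oplus b(o,t)|/|A_n|\to1$ for all $t>0$.

Thus an imitation has the cross-covariances computed in Section 4 of BHS, and it satisfies (I) and (N). Matching low-order characteristics of a Poisson process is an old idea; see Baddeley & Silverman (1984).

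Call a stationary measurable field $\beta:\mathbb R^d\to[-1,1]$ a *modulation* if $-\beta$ has the same law as $\beta$ and $\mathbb E\beta(x)\beta(y)=0$ for $|x-y|\ge2$.

Given $t,\varepsilon>0$, a modulation can be *patched*. By this we mean that there is a modulation with finite range of dependence whose law, on each set of diameter at most $t$, is within total variation distance $\varepsilon$ of the original law. To construct it, take a Poisson process of intensity $s^{-d/2}$ and intersect each Voronoi cell with the ball of radius $s$ around its nucleus. Use independent copies of $\beta$ on these sets and the value $0$ elsewhere. The result is a modulation with range $2s$. As $s\to\infty$, a given ball lies in a single truncated cell with probability tending to one.

**Lemma 3.1** *Let $\beta_1,\beta_2,\dots$ be independent modulations with finite ranges of dependence, and put $\phi(x)=\lambda e^{-2\lambda|b(o,2)|}\mathbb P(x\in M_0)$. There is an imitation such that, for every lag window and every admissible sequence,*
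$$\hat\sigma_n^2=4^{-k}Q_n(\phi*\beta_k)+H_{n,k}+E_{n,k},\qquad n,k\ge1,\tag{3.1}$$
*where $H_{n,k}$ is independent of $\beta_k$ and $\sup_{n,k}\mathbb E|E_{n,k}|<\infty$.*

**Proof** The field $\beta=\sum2^{-k}\beta_k$ is a modulation. Independently, take a Poisson process of intensity $2\lambda$ whose points $z$ carry independent grains and independent uniform marks $U_z\in[-1,1]$. Call $z$ isolated if $b(z,2)$ contains no other point. Keep an isolated point if $U_z\le\beta(z)$, and any other point if $U_z\le0$. For $\beta=0$ this gives the Boolean model.

Condition on the points, the grains and the marks of the non-isolated points. Three values of $\Phi$ then depend on the decisions at no more than three isolated points. Code these decisions by signs. The expected product of one, two or three distinct signs is $\mathbb E\prod\beta(z)=0$. So the signs are independent and fair, which proves (a).

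Grains of isolated points meet no other grain. Hence $\xi_2,\xi_3,\dots$ do not depend on $\beta$, and the Mecke formula gives
$$\xi_1=p_1+\phi*\beta+e,$$
where, given all $\beta_k$, the bounded field $e$ is centered and has range of dependence $6$.

Replace $\beta$ by $\sum_{k\le N}2^{-k}\beta_k$, keeping the marked points. The resulting model has finite range of dependence and satisfies (a). On any translate of a fixed bounded set, it differs from our model with probability at most $C2^{-N}$. This proves (b).

The difference of the two fields $\xi_1$ has variance at most $C2^{-N}$. Conditioning on the $\beta_k$ shows that its covariance vanishes for $|h|>6$. So the two vectors $Y(A_n)$ differ by at most $C2^{-N/2}$ in $L^2$. The central limit theorem for bounded $m$-dependent fields, followed by $N\to\infty$, proves (c).

If $g$ is a stationary centered field with integrable covariance, then
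$$\int_W\mathbb E\Big(\int_Ww\Big(\frac{x-y}R\Big)g(y)\,dy\Big)^2dx\le CR^d|W|.\tag{3.2}$$
Put $g_k=\phi*(\beta-2^{-k}\beta_k)$ and $H_{n,k}=Q_n(g_k)$. Conditioning on the second argument and using (3.2), we find that $Q_n(e,\phi*\beta)$ and $Q_n(\phi*\beta_k,g_k)$ have second moments at most $CR^d/|W|$.

A product of four values of $e$ has mean zero unless each of the four points is within distance $6$ of another. Therefore $\mathbb EQ_n(e)^2\le C(1+R^d/|W|)$. Together with (1.3), this proves (3.1). $\square$

**Theorem 3.1** *Let $d\ge2$ and $w=1_{b(o,1)}$.*

*(i) Under (I), $\mathbb E\|\hat\Sigma_n\|=O(R_n^{(d-1)/2})$.*

*(ii) Let $\delta$ be a positive function decreasing to $0$. There is one imitation such that*
$$|\hat\sigma_n^2|/a_n\to\infty\ \text{ in probability},\qquad a_n=\delta(\mathrm{diam}\,W_n)\,R_n^{(d-1)/2},$$
*for every admissible sequence with $a_n\ge1$.*

**Proof** Let $F_R$ be the Fourier transform of $1_{b(o,R)}$. The classical Bessel estimates (Stein & Weiss (1971), Chapter IV) give $|F_R(\omega)|\le CR^{(d-1)/2}|\omega|^{-(d+1)/2}$ and, for fixed $\omega\ne o$,
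$$R^{-(d-1)/2}F_R(\omega)=c_d|\omega|^{-(d+1)/2}\cos(R|\omega|-\theta_d)+o(1),\qquad c_d>0.\tag{3.3}$$
Since $(d+1)/2<d$, (i) follows from (1.3) and (1.4) by splitting $\int|F_R|\,\mathbb EP_n$ at $|\omega|=1$.

For (ii), let $c_0(h)=|b(o,1)\cap b(h,1)|/|b(o,1)|$. Let $\omega$ have the bounded density $(2\pi)^{-d}\hat c_0$, and let $\varphi$ be an independent uniform angle. The plane wave $\beta^0(x)=\cos(\omega\cdot x+\varphi)$ has covariance $c_0/2$, so it is a modulation. Choose $t_k\uparrow\infty$ with $\delta(t_{k-1})\le8^{-k}$. Obtain $\beta_k$ by patching $\beta^0$ with $t=t_k+2$ and $\varepsilon=1/k$, and apply Lemma 3.1.

We have $\phi*\beta^0(x)=|\hat\phi(\omega)|\cos(\omega\cdot x+\varphi')$ for some phase $\varphi'$. The product formula for cosines gives
$$Q_n(\phi*\beta^0)=\tfrac12|\hat\phi(\omega)|^2\Big(F_R(\omega)-\hat f_1(\omega)+\mathrm{Re}\big(e^{-2i\varphi'}\hat f_2(\omega)\big)\Big).$$
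Here $f_1(h)=1_{b(o,R)}(h)\,(1-|W\cap(W+h)|/|W|)$, while $f_2$ is supported by $2W$ and bounded by $CR^d/|W|$. Thus $\|f_1\|_2\le CR^{d/2-1}$ and $\|f_2\|_2\le C$. By Plancherel's theorem, both error terms are $o(R^{(d-1)/2})$ in probability.

By the Riemann–Lebesgue lemma, $R|\omega|$ modulo $2\pi$ is asymptotically uniform and independent of $\omega$. The analytic function $\hat\phi$ is nonzero almost everywhere. So (3.3) shows that $R^{-(d-1)/2}Q_n(\phi*\beta^0)$ converges in distribution to a law without atoms.

Define $k=k(n)\to\infty$ by $t_{k-1}\le\mathrm{diam}\,W_n<t_k$. Then $G_n=R^{-(d-1)/2}Q_n(\phi*\beta_k)$ has the same limit law. By independence, for every $A>0$,
$$\mathbb P\big(|4^{-k}Q_n(\phi*\beta_k)+H_{n,k}|\le Aa_n\big)\le\sup_x\mathbb P\big(|G_n-x|\le A2^{-k}\big)\to0 .$$
Since $E_{n,k}/a_n$ is bounded in probability, (ii) follows. $\square$

**Theorem 3.2** *Let $d\ge1$, and let $w$ be a lag window with $\hat w\notin L^1$. For every admissible sequence there is an imitation such that $|\hat\sigma_n^2|\to\infty$ in probability along a subsequence.*

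**Proof** Fix $k$. Since $\int|\hat w|=\infty$, there is a real even function $g$ with $\hat g\in C_c^\infty$, $|\hat g|\le1$ and $\int wg\ge8^k$. Let $c_0$ be as above, and let $\theta$ be uniform on $[-\hat c_0(o)/2,\hat c_0(o)/2]$. For large $R=R_n$, the function
$$c(h)=\big(1-\theta R^{-d}g(o)\big)c_0(h)+\theta R^{-d}g(h/R)$$
has a nonnegative Fourier transform, and $c(o)=1$. Given $\theta$, let $G$ be a continuous centered Gaussian field with covariance $c$. The field $\beta^0=\sin G$ has conditional covariance $e^{-1}\sinh c(h)$. For $|h|\ge2$ this is odd in $\theta$, so $\beta^0$ is a modulation.

Because $\|\sinh c-\sinh c_0-\theta R^{-d}g(\cdot/R)\|_1\to0$, we obtain
$$\mathbb E\big[Q_n(\phi*\beta^0)\mid\theta\big]\to e^{-1}\Big(\int\phi\Big)^2\Big(\int\sinh c_0+\theta\int wg\Big).$$
The Gaussian Poincaré inequality states that $\mathrm{Var}\,F(G)\le\|c\|_1\,\mathbb E\|\nabla F(G)\|_2^2$, where $\nabla F$ is the $L^2$-gradient. For $F(G)=Q_n(\phi*\sin G)$, this gradient is
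$$z\mapsto2\cos G(z)\,Q_n\big(\phi(\cdot-z),\phi*\beta^0\big).$$
Young's inequality and (3.2) therefore bound the conditional variance by $C_kR^d/|W|\to0$.

Hence $4^{-k}Q_n(\phi*\beta^0)$ converges in distribution to a uniform law on an interval of length at least $2^k/C$. Choose $n_k>n_{k-1}$ so large that, at $n=n_k$, every interval of length $2k$ has probability at most $Ck2^{-k}$. Obtain $\beta_k$ by patching the corresponding $\beta^0$ with $t=\mathrm{diam}\,W_{n_k}+2$ and $\varepsilon=1/k$. By (3.1),
$$\mathbb P\big(|\hat\sigma_{n_k}^2|\le k/2\big)\le Ck2^{-k}+C/k\to0.\qquad\square$$

## 4 Consistent estimation under normality on convex windows

We first study the possible scaling limits of $\zeta$. A *noise* is a linear map $Z:L^2(\mathbb R^d)\to L^2(\mathbb P)$ with three properties:

- its finite-dimensional laws are translation invariant;
- $\mathbb EZ(f)^2\le c_*\|f\|_2^2$;
- $Z(K):=Z(1_K)$ has law $N(0,|K|)$ for every convex polytope $K$.

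Joint normality is not assumed. If $\Lambda$ is linear and invertible, then $f\mapsto|\det\Lambda|^{-1/2}Z(f\circ\Lambda^{-1})$ is a noise with the same $c_*$. Points are in *convex position* if none lies in the convex hull of the others.

**Lemma 4.1** *Let $A_1,\dots,A_j$ be convex polytopes such that every tuple in $A_1\times\dots\times A_j$ is in convex position. Then $\mathbb E\prod_iZ(A_i)=0$ for every noise $Z$.*

**Proof** Fix such a tuple $(x_1,\dots,x_j)$. For each $i$, choose linearly independent linear forms $L_{i1},\dots,L_{id}$, each of which has a strict maximum over the tuple at $x_i$. Let $K$ be a convex polytope containing the tuple in its interior, and put
$$D_i(y)=\{x\in K:L_{ia}(x)>L_{ia}(y)\text{ for some }a\}.$$
Take $K$ close to the convex hull of the tuple. Let $U_i\subset K$ be a small open box around $x_i$ in the coordinates $L_{ia}$. For $y_i\in U_i$, the set $D_i=D_i(y_i)$ then lies close to $x_i$, so the $D_i$ are disjoint.

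Each set $K_S=K\setminus\bigcup_{i\in S}D_i$ is a convex polytope, and
$$\sum_{S\subseteq\{1,\dots,j\}}(-1)^{|S|}Z(K_S)^j=j!\prod_iZ(D_i).$$
The left side has the same mean as for Gaussian white noise. Hence $\mathbb E\prod Z(D_i)=0$. Taking mixed differences in the coordinates of $y_i$, we may replace $D_i$ by any closed coordinate box in $U_i$.

Indicators of such boxes span a dense subspace of $L^2(U_i)$. If all other factors correspond to convex polytopes, their product is square integrable, so the expectation is $L^2$-continuous in the remaining factor. We can therefore replace the boxes, one at a time, by arbitrary convex polytopes in $U_i$.

By compactness, a sufficiently fine subdivision of the $A_i$ reduces the assertion to this local case. $\square$

Write $\mathbb R^d=\mathbb R\times\mathbb R^m$. For a closed interval $I$ and an affine map $\ell:\mathbb R\to\mathbb R^m$, put
$$X(I;\ell)=Z\big(\{(\tau,z):\tau\in I,\ z-\ell(\tau)\in[0,1]^m\}\big).$$
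We specify $\ell$ by its value at $\tau$. The variable $X(I;\ell)$ has law $N(0,|I|)$, and
$$\|X(I;\ell)-X(I;\ell')\|_2^2\le C|I|\sup_I|\ell-\ell'|.\tag{4.1}$$
The symbol $\mathrm{av}$ denotes a uniform average.

**Lemma 4.2** *Let $d\ge5$. Let $I_1,\dots,I_4\subseteq[0,1]$ be intervals with disjoint interiors, in any order, and put $X_i=X(I_i;\tau v)$. As $L\to\infty$, uniformly over all noises with a given $c_*$,*
$$\text{(a)}\ \ \mathop{\mathrm{av}}_{v\in[0,L]^m}\mathbb EX_1X_2X_3X_4\to0,\qquad\quad\text{(b)}\ \ \mathop{\mathrm{av}}_{v\in[0,L]^m}\mathbb EX_1^2X_2X_3\to0 .$$

The proof of (a) uses the Cauchy–Schwarz inequality twice, as in the treatment of four-term progressions by Gowers (1998). Here this turns four collinear points into eight points on the edges of a tetrahedron.

**Proof** Shortening the intervals by $\eta$ changes the expectations by $O(\sqrt\eta)$. So we may assume that they are separated by positive gaps, on which the constants below may depend.

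(a) Number the intervals from left to right and put $M=L^{2/5}$. At a cost $O(M/L)$, replace $v$ by $u+y$ and average over $u\in[0,L]^m$ and $y\in[0,M]^m$. Fix $\varepsilon\in(0,1)$, put $a=\varepsilon/M$ and $b=\varepsilon/L$, and define
$$\tilde X_1=\frac1a\int_{I_1}X([s,s+a];\tau u+sy)\,ds=\frac1a\int_0^aX(I_1+q;\tau v-qy)\,dq,$$
$$\tilde X_4=\frac1b\int_{I_4}X([t,t+b];tv)\,dt=\frac1b\int_0^bX(I_4+q;\tau v-qv)\,dq .$$
In each line the two integrals have the same test function. The right-hand forms and (4.1) show that $\|\tilde X_i\|_6\le C$ and $\|\tilde X_i-X_i\|_2\le C\sqrt\varepsilon$. Replacing $X_1,X_4$ by $\tilde X_1,\tilde X_4$ therefore costs $O(\sqrt\varepsilon)$.

For fixed $s$ and $t$, translate by $(0,-sy-tu)$. Stationarity gives
$$\mathbb E\tilde X_1X_2X_3\tilde X_4=(ab)^{-1/2}\int_{I_1}\int_{I_4}\mathbb E\,\alpha_uB_{u,y}\gamma_y\,dt\,ds,\tag{4.2}$$
where
$$\alpha_u=a^{-1/2}X([s,s+a];(\tau-t)u),\qquad\gamma_y=b^{-1/2}X([t,t+b];(t-s)y),$$
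$$B_{u,y}=X(I_2;\ell_{u,y})X(I_3;\ell_{u,y}),\qquad\ell_{u,y}(\tau)=(\tau-t)u+(\tau-s)y .$$
Both $\alpha_u$ and $\gamma_y$ are standard normal. Hence
$$\big|\mathop{\mathrm{av}}_{u,y}\mathbb E\,\alpha_uB_{u,y}\gamma_y\big|^2\le\mathop{\mathrm{av}}_u\mathbb E\big(\mathop{\mathrm{av}}_yB_{u,y}\gamma_y\big)^2\le\sqrt3\mathop{\mathrm{av}}_{y,y'}\big\|\mathop{\mathrm{av}}_uB_{u,y}B_{u,y'}\big\|_2 .\tag{4.3}$$

We claim that, for some constant $C_0$,
$$\mathbb EB_{u,y}B_{u,y'}B_{u',y}B_{u',y'}=0\quad\text{if }u-u'\perp y-y'\text{ and }|u-u'|,|y-y'|\ge C_0.\tag{4.4}$$
Choose one point from each of the eight polytopes in this product, and apply the affine map
$$(\tau,z)\mapsto\Big(\tau,\ \frac{(z-\ell_{u,y}(\tau))\cdot(y'-y)}{|y'-y|^2},\ \frac{(z-\ell_{u,y}(\tau))\cdot(u-u')}{|u-u'|^2}\Big).$$
Up to errors $O(1/C_0)$, the images have the form $(\tau,i(\tau-s),j(t-\tau))$. For each $(i,j)\in\{0,1\}^2$ there is one point with $\tau\in I_2$ and one with $\tau\in I_3$. Thus we have two distinct relative interior points on each of four edges of the tetrahedron
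$$\{(\tau,z_1,z_2):0\le z_1\le\tau-s,\ 0\le z_2\le t-\tau\}.$$
Since edges are faces, these points are in convex position. Convex position is an open condition, and $s$, $t$ and the eight values of $\tau$ range over a compact set. So for large $C_0$ the actual images are in convex position, and hence so are the original points. Lemma 4.1 gives (4.4).

For $|y-y'|\ge C_0$, slice $[0,L]^m$ by hyperplanes orthogonal to $y-y'$. By (4.4), the integral of $B_{u,y}B_{u,y'}$ over one slice has $L^2$-norm at most $CL^{(m-1)/2}$. So the norm in (4.3) is at most $CL^{-(m-1)/2}$. The remaining pairs $(y,y')$ form a fraction $O(M^{-m})$, and for them the norm is bounded.

The average of (4.2) is therefore bounded in absolute value by
$$C\varepsilon^{-1}\Big(LM\big(M^{-m}+L^{-(m-1)/2}\big)\Big)^{1/2}\le C\varepsilon^{-1}\big(L^{-1/5}+L^{-1/10}\big)^{1/2},$$
where we used $m\ge4$. Let $L\to\infty$ and then $\varepsilon\to0$.

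(b) Split $I_1$ into $J$ equal intervals and expand $X_1^2$. By (a), only the $J$ diagonal terms matter as $L\to\infty$. Consider the term of a subinterval $A$, and fix $s\in A$.

At a cost tending to zero, replace $v$ by $u+y$, now with $y\in[0,\sqrt J]^m$. Translate by $(0,-sy)$, so that the line becomes $\ell_y(\tau)=\tau u+(\tau-s)y$. By (4.1), replacing $X(A;\ell_y)^2$ by $X(A;\ell_0)^2$ costs $O(J^{-5/4})$. The remaining average over $y$ is at most
$$CJ^{-1}\|\mathrm{av}_yB_y\|_2,\qquad B_y=X(I_2;\ell_y)X(I_3;\ell_y).$$

Project the four polytopes in $B_yB_{y'}$ by the first two coordinates of the map above, with $\ell_y$ in place of $\ell_{u,y}$. Up to errors $O(1/|y-y'|)$, any four chosen points lie in pairs on two lines crossing at $(s,0)$. If $I_1$ lies between $I_2$ and $I_3$, the pairs are the diagonals of a convex quadrilateral. Otherwise they are opposite sides of one.

As before, compactness and Lemma 4.1 give $\mathbb EB_yB_{y'}=0$ for $|y-y'|\ge C_0$. Hence $\|\mathrm{av}_yB_y\|_2\le CJ^{-m/4}$. The $J$ diagonal terms thus contribute $O(J^{-1/4})$ in total. Let $J\to\infty$. $\square$

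**Theorem 4.1** *Let $d\ge5$, and assume (I) and (N). If $w$ is a lag window with $\hat w\in L^1$, then $\mathbb E\|\hat\Sigma_n-\Sigma\|\to0$ for every admissible sequence.*

**Proof** By (1.3) and polarization, it suffices to prove $Q_n(\zeta)\to\sigma^2:=a^\top\Sigma a$ in $L^1$. Since $\mathbb EP_n(\omega/R_n)\to\sigma^2$ boundedly, (1.4) settles the case $\sigma=0$. So assume $\sigma=1$.

Put $Z_n(f)=R_n^{-d/2}\int f(x/R_n)\zeta(x)dx$. Then $\mathbb EZ_n(f)^2\le c_*\|f\|_2^2$. By separability of $L^2$ and (N), every subsequence has a further subsequence along which the finite-dimensional laws converge to those of a noise $Z$. It suffices to argue along the latter.

On the space $L^1_e(\mathbb R^d)$ of real even integrable functions, define
$$\mathcal N(k)=\limsup_n\mathbb E\Big|\int k(\omega)\big(P_n(\omega/R_n)-1\big)d\omega\Big| .$$
By (1.4), this is a continuous seminorm. We show that $\mathcal N=0$. This proves the theorem, because $(2\pi)^{-d}\int\hat w=w(o)=1$.

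*Step 1: parallelepipeds.* For a parallelepiped $T$, let $k_T$ be the probability density proportional to $|\hat1_T|^2$. By Plancherel's theorem,
$$\int k_T(\omega)P_n(\omega/R)\,d\omega=\frac1{|W|}\int_{\mathbb R^d}\frac1{|RT|}\Big(\int_{W\cap(x+RT)}\zeta\Big)^2dx .$$
The integrand has mean at most $c_*$. By (1.2), up to $o(1)$ in $L^1$, the right side is the average over $x\in W$ of $Z_n(T+x/R)^2/|T|$. The same holds with any fixed translate of $T$.

The variables $Z_n(T)^2$ are uniformly integrable, since their means converge to the mean of their limit law. So stationarity and the triangle inequality give, for any translates $T_1,\dots,T_J$ of $T$,
$$\mathcal N(k_T)\le\mathbb E\Big|\frac1{J|T|}\sum_jZ(T_j)^2-1\Big|.\tag{4.5}$$

In any dimension, the $k_T$ span a dense subspace of $L_e^1$. Indeed,
$$e^{-h^2}=\int_0^\infty(1-|h|/t)_+\,t\,(e^{-t^2})''\,dt .$$
Taking products, linear images and Fourier transforms, we see that the closed span contains all centered Gaussian densities. Suppose that a bounded even $g$ satisfies $\int g(\omega)e^{-\omega^\top A\omega}d\omega=0$ for all positive definite $A$. Differentiation in $A$ and symmetry show that all moments of $g(\omega)e^{-|\omega|^2}$ vanish. Hence $g=0$.

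*Step 2: sums of squares along a tube.* For any noise, put $X_j=X([(j-1)/J,j/J];\tau v)$ and $s_q=\sum_{j=1}^JX_j^q$. Then
$$s_1^4=3s_2^2+4s_1s_3-6s_4+D,$$
where $D$ is a linear combination of products of the two types in Lemma 4.2. The whole tube is convex, so $\mathbb Es_1^4=3$. Also $\mathbb Es_2=1$, $\|s_3\|_2\le CJ^{-1/2}$ and $\mathbb Es_4=3/J$. Hence, for fixed $J$ and uniformly over noises,
$$\mathop{\mathrm{av}}_{v\in[0,L]^m}\mathbb E(s_2-1)^2\le CJ^{-1/2}+o(1),\qquad L\to\infty.\tag{4.6}$$

*Step 3: long tubes.* Fix a parallelepiped $S=A[0,1]^m$, a point $u_0\in\mathbb R^m$ and $\theta>0$. Put $T(u,l)=\{(\tau,z):0\le\tau\le l,\ z-\tau u\in S\}$. The linear map
$$\Lambda(\tau,z)=(L\tau/\theta,\ Az+L\tau u_0/\theta)$$
sends the $J$ pieces of Step 2 to translates of $T(u,l)$, where $u=u_0+\theta Av/L$ and $l=L/(\theta J)$. Apply (4.6) to $Z$ transformed by $\Lambda$, and use (4.5). Since $J$ is arbitrary,
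$$\mathop{\mathrm{av}}_{u\in u_0+\theta S}\mathcal N(k_{T(u,l)})\to0,\qquad l\to\infty .$$

Now $k_{T(u,l)}$ is the density of $(\chi/l-u\cdot\omega,\ \omega)$, where $\chi$ and $\omega$ are independent with densities $k_{[0,1]}$ and $k_S$. If $u$ is independent and uniform on $u_0+\theta S$, then $(-u\cdot\omega,\omega)$ has a density $k_*$. By continuity of translations, $\mathrm{av}_u\,k_{T(u,l)}\to k_*$ in $L^1$. Convexity and continuity of $\mathcal N$ yield $\mathcal N(k_*)=0$.

Let $g$ be a bounded even Borel function annihilating the null space of $\mathcal N$. Then $\int gk_*=0$ for all $S$, $u_0$ and $\theta$. By Lebesgue's differentiation theorem, almost every $u$ satisfies
$$\int g(-u\cdot\omega,\omega)k_S(\omega)\,d\omega=0$$
for all $S$ with rational vertices, and hence for all $S$ by continuity. The density statement of Step 1, applied in $\mathbb R^m$, gives $g(-u\cdot\omega,\omega)=0$ for almost every $(u,\omega)$. Thus $g=0$ almost everywhere. By the Hahn–Banach theorem, $\mathcal N=0$. $\square$

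Theorems 3.2 and 4.1 combine as follows.

**Corollary 4.2** *Let $d\ge5$, and fix a lag window $w$ and an admissible sequence. Then $\hat\Sigma_n\to\Sigma$ in probability for all jointly stationary random closed sets satisfying (I) and (N) if and only if $\hat w\in L^1$.*

**Remarks**

1. No indicator function satisfies the criterion, since a function with integrable Fourier transform has a continuous version. The product window $\prod_i(1-|h_i|)_+$ satisfies it. The window $(1-|h|^2)_+^\alpha$ satisfies it exactly when $\alpha$ exceeds Bochner's critical index $(d-1)/2$; see Stein & Weiss (1971).

2. We do not settle sufficiency under (I) and (N) alone for $d\le4$. However, the criterion holds in every dimension if (N) is also required for unions of two disjoint translates of a parallelepiped. Imitations satisfy this stronger condition, which gives necessity. For sufficiency, take disjoint translates $T_j$ and put $V_j=Z(T_j)/\sqrt{|T|}$. Since $V_i+V_j$ has law $N(0,2)$ for $i\ne j$, the $V_j$ are orthonormal and
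$$3\,\mathrm{Cov}(V_i^2,V_j^2)=-2\big(\mathbb EV_i^3V_j+\mathbb EV_iV_j^3\big).$$
Bessel's inequality gives $\sum_{j\le J}|\mathbb EV_i^3V_j|\le\sqrt{15J}$. So the right side of (4.5) is $O(J^{-1/4})$, and Step 1 yields $\mathcal N=0$.

## 5 Consequences for the asymptotic test

For $r=1$, the test of BHS rejects $p_1=p^0$ for large values of
$$1(\hat\sigma_n^2>0)\,|W_n|\,(\hat p_{W_n,1}-p^0)^2/\hat\sigma_n^2 .$$
In the setting of Theorem 3.1(ii), this statistic tends to zero in probability whenever $|p_1-p^0|=O(\sqrt{a_n/|W_n|})$. The test then has asymptotic size zero and no power at the usual distance $|W_n|^{-1/2}$. This happens although the model has the covariances and the central limit theorem of the Boolean model.

On the other hand, let $d\ge5$. Suppose that (I) holds, that $\det\Sigma>0$, and that $Y$ is asymptotically $N(0,\Sigma)$ along all convex windows with diverging inradius. With the product window in (1.1), Theorem 4.1 and Slutsky's lemma give
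$$Y(W_n)^\top\hat\Sigma_n^{-1}Y(W_n)\to\chi_r^2\quad\text{in distribution}.$$
The modified test therefore has the prescribed asymptotic level without a fourth-order condition.
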